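# The Clique Number Governs the Robustness of Sparsest Markov Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal effects are often identified from the sparsest graphs that fit the data, on the assumption that the true graph is among them. We determine how much data this takes in well-conditioned linear Gaussian models with random edge weights. For every DAG with $n$ nodes and clique number $\omega$, with high probability no other Markov equivalence class with as few edges fits to within $2^{-O(\omega)}n^{-O(1)}$. The Sparsest Permutation algorithm therefore returns the true class alone from $2^{O(\omega)}n^{O(1)}$ samples. This needs no bound on degrees and no faithfulness margin, and it is polynomial for almost all DAGs. The exponential in $\omega$ is necessary. On a DAG whose undirected edges form a matching, penalised likelihood misses the true class, for every penalty, until the sample size is exponential in $n$.

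## 1. Introduction

When the causal graph is unknown, identifying an effect takes two steps. A Markov equivalence class is learned from data, and a graphical criterion is applied to it (Perković, 2020). The first step need not have a unique answer. For instance, the Sparsest Permutation (SP) algorithm of Raskutti and Uhler (2018) can return several classes. Teh, Sadeghi and Soo (2025) therefore work with a *candidate set* of classes that contains the true graph, and give a sufficient condition for all candidates to agree on an effect. They point out that candidate sets arising in practice, such as SP outputs, are not arbitrary. We ask what these sets typically are.

Consider an example of Raskutti and Uhler. The true graph is $1\to2\to3\to4$ together with $1\to4$. If the edge weights satisfy
$$b_{41}+b_{43}b_{32}b_{21}=0,$$
then the graph with edges $1\to3$, $4\to3$, $3\to2$, $1\to2$ fits exactly. It is equally sparse, and in its whole class $4$ causes $3$. Such weights have measure zero, but with finite data an approximate cancellation does the same harm. On $n$ nodes there are $n!$ orderings, and exponentially many cancellations for them to exploit.

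For faithfulness, the corresponding question has a negative answer: approximate violations fill most of the parameter space (Uhler et al., 2013). Sparsest representations need less than faithfulness, but their general guarantees assume a margin of their own. Examples are the strong sparsest Markov representation assumption (Raskutti and Uhler, 2018) and beta-min conditions over all orderings (van de Geer and Bühlmann, 2013; Aragam et al., 2019). Evans (2020) studies the local geometry of a fixed pair of models. We know of no earlier result giving the typical size of this margin on general DAGs.

We show that the margin is governed by the clique number. If cliques have logarithmic size, polynomially many samples reduce the candidate set to the true class, however dense the graph is. With large cliques, the candidate set can exclude the true class even at exponential sample sizes.

## 2. Background

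### 2.1 Graphs

Let $\mathcal G$ be a DAG on a set $V$ of $n\ge2$ nodes, with $|\mathcal G|$ edges. We write $\mathrm{Pa}_{\mathcal G}(t)$ for the parents of $t$ and $\mathrm{Fa}_{\mathcal G}(t)=\mathrm{Pa}_{\mathcal G}(t)\cup\{t\}$ for its *family*. The subgraph induced on $U$ is $\mathcal G_U$. The *clique number* $\omega$ is the largest number of pairwise adjacent nodes.

Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990). Equivalently, they are joined by a sequence of reversals of *covered* edges, which are the edges $u\to v$ with $\mathrm{Pa}(v)=\mathrm{Fa}(u)$ (Chickering, 1995). A class is represented by its CPDAG. The undirected components of a CPDAG are chordal, and nodes in one component have the same parents (Andersson et al., 1997).

### 2.2 Linear Gaussian Models

The model of $\mathcal G$ consists of the laws $N(0,\Sigma)$ generated by
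$$X_t=\sum_{i\in\mathrm{Pa}_{\mathcal G}(t)}b_{ti}X_i+\zeta_t,\qquad \zeta_t\sim N(0,\nu_t)\text{ independent}.$$
We call $\Sigma$ *$M$-bounded* if its eigenvalues lie in $[1/M,M]$. The least Kullback–Leibler divergence from $N(0,\Sigma)$ to the model of a DAG $\mathcal H$ is
$$d(\Sigma,\mathcal H)=\tfrac12\sum_t\log\mathrm{Var}\big(X_t\mid X_{\mathrm{Pa}_{\mathcal H}(t)}\big)-\tfrac12\log\det\Sigma .$$
It depends only on the class of $\mathcal H$, and adding edges cannot increase it.

### 2.3 Candidate Sets and Causal Effect Identification

Let $\hat\Sigma$ be the second-moment matrix of $N$ independent observations, and let $\lambda\ge0$. We consider two candidate sets.

- For each ordering, draw $i\to j$ when $i$ precedes $j$ and their sample partial correlation, given the other predecessors of $j$, exceeds $\lambda$ in absolute value. The set $\mathbb G^{\rm SP}_\lambda$ consists of the CPDAGs of the sparsest graphs obtained.
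- The set $\mathbb G^{\rm PL}_\lambda$ consists of the CPDAGs of the minimisers of $d(\hat\Sigma,\mathcal H)+\lambda|\mathcal H|$. This is $\ell_0$-penalised likelihood. BIC is the case $\lambda=(\log N)/(2N)$.

An effect is *simultaneously identifiable* from a candidate set if all represented DAGs assign it the same value, for every density compatible with all of them (Teh et al., 2025). For a single CPDAG, this holds exactly when no proper possibly directed path from the treatments to the outcomes begins with an undirected edge (Perković, 2020).

## 3. Results

**Definition 3.1 (Sparsity margin).** A *rival* of $\mathcal G$ is a DAG $\mathcal H$ with $|\mathcal H|\le|\mathcal G|$ that is not Markov equivalent to $\mathcal G$. The *sparsity margin* $\mu(\Sigma,\mathcal G)$ is the minimum of $d(\Sigma,\mathcal H)$ over all rivals.

The sparsest Markov representation assumption says that $\mu>0$. Our main result bounds how close to zero it typically is.

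**Theorem 3.2 (Typical margin).** There is an absolute constant $C$ such that the following holds. Let $\mathcal G$ be any DAG with $n$ nodes and clique number $\omega$, and fix any noise variances. Draw the weights independently and uniformly from arbitrary intervals of length at least $\sigma\in(0,1]$. Then for all $M\ge1$ and $\delta>0$,
$$\Pr\big[\Sigma\text{ is $M$-bounded and }\mu(\Sigma,\mathcal G)\le\delta\big]\ \le\ (nM/\sigma)^C\,8^{\omega}\,\delta^{1/28}.$$

The bound is preserved under mixtures. It therefore covers weights uniform on $\pm[1/4,1]$, and adversarial weights with a small uniform perturbation, as in smoothed analysis (Spielman and Teng, 2004). It covers $N(0,s^2)$ weights at an additive cost of $n^2\sigma/s$. Indeed, that law is a mixture of uniform laws on intervals, and the interval is shorter than $\sigma$ with probability at most $\sigma/s$.

**Corollary 3.3 (The candidate set is the true class).** In the setting of Theorem 3.2, suppose that $\Sigma$ is $M$-bounded with probability at least $1-\eta$. Let $\lambda=N^{-1/4}$ and
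$$N\ge\big(2^\omega nM/(\sigma\eta)\big)^{C'},$$
where $C'$ is an absolute constant. With probability at least $1-3\eta$, both $\mathbb G^{\rm SP}_\lambda$ and $\mathbb G^{\rm PL}_\lambda$ consist of the CPDAG of $\mathcal G$ alone.

On this event, the path condition of Section 2.3 is necessary and sufficient for simultaneous identifiability, and the resulting identification formula is valid for the true graph.

For the converse, let $\mathcal G_m$ have nodes $a,b,1,\dots,m$, with $a\to1\leftarrow b$ and
$$\mathrm{Pa}(t)=\{\lfloor t/2\rfloor,\dots,t-1\}\qquad(2\le t\le m).$$
Its clique number is $\lceil m/2\rceil+1$.

**Theorem 3.4 (Large cliques exclude the truth).** The only undirected edges in the CPDAG of $\mathcal G_m$ join $2i$ to $2i+1$. Give $\mathcal G_m$ unit noise variances and independent $N(0,1/(100m))$ weights. For each $\eta>0$ there is $c>0$ such that the following hold for all large $m$.

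1. With probability at least $1-\eta$, the matrix $\Sigma$ is $4$-bounded and some DAG $\mathcal H$ containing $2\to1$ satisfies $|\mathcal H|=|\mathcal G_m|-1$ and $d(\Sigma,\mathcal H)\le e^{-cm}$.
2. Let $4m\le N\le e^{cm}$. With probability at least $1-2\eta$, the true CPDAG lies in no $\mathbb G^{\rm PL}_\lambda$ with $\lambda\ge0$, and in no $\mathbb G^{\rm SP}_\lambda$ with $\lambda\ge C''\sqrt{m/N}$. Here $C''$ is an absolute constant.

The effect of $1$ on $2$ is identifiable and nonzero in $\mathcal G_m$, but it vanishes in the sparser graph $\mathcal H$. Part 1 survives the addition of isolated nodes. Hence the exponential dependence on $\omega$ in Theorem 3.2 is needed whatever the size of $\omega$ relative to $n$.

A union bound over conditioning sets loses a factor $2^n$, so the proof of Theorem 3.2 takes another route. If a rival disagrees with $\mathcal G$ at many disjoint pairs of nodes, it needs many coincidences in order to fit. Once these nodes and its weak edges are named, all its parent sets lie in a list of length $2^\omega n^{O(1)}$ that can be computed from $\Sigma$. Many rivals can still be assembled from one list. We count them only along a random slice of parameter space, whose dimension is the number of coincidences.

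### 3.1 Examples

**Example 1 (Almost all DAGs).** Choose $\mathcal G$ uniformly among labelled DAGs. A given set of $q$ nodes is a clique with probability at most $q!\,2^{-\binom q2}$. To see this, note that deleting edges inside the clique gives $2^{\binom q2}$ DAGs, and each DAG arises in at most $q!$ ways. A union bound gives $\omega\le2\log_2n+2$ with probability tending to one.

With unit variances and $N(0,1/(100n))$ weights, $\Sigma$ is $4$-bounded with high probability, by the estimate in the proof of Theorem 3.4. So polynomially many samples suffice for almost every DAG. The same holds for all DAGs of logarithmic depth or logarithmic in-degree.

**Example 2 (Faithfulness is fragile where sparsity is not).** Take $1\to2$ and $p$ common children of $1$ and $2$, with unit variances and $N(0,1/(100p))$ weights. Given a set $S$ of children, the partial correlation of $1$ and $2$ has absolute value at most
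$$\Big|-b_{21}+\sum_{t\in S}b_{t1}b_{t2}\Big|.$$
Apply Lemma A.6 with $v_S=(1,(b_{t2}1_{t\in S})_t)$, for which $A=O(1)$. With probability bounded away from zero, some $S$ makes this quantity at most $e^{-p/8}$. Thus even adjacency faithfulness has an exponentially small margin. Since $\omega=3$, the sparsity margin is inverse polynomial.

## 4. Discussion and Future Directions

We have not given a complete criterion for simultaneous identifiability from arbitrary candidate sets. For candidate sets selected by sparsity, and typical weights, our results show when the single-class criterion is enough and when the premise that the truth is a candidate can fail.

### 4.1 Cliques and Undirected Cliques

Franquesa Monés, Zhang and Uhler (2026) recover a CPDAG from $n^{O(s)}$ exact independence tests, where $s$ is the size of its largest *undirected* clique. The graph $\mathcal G_m$ has $s=2$, so $s$ cannot replace $\omega$ in Theorem 3.2. A search for sparsity can spend one edge to remove the v-structure. This frees the order of a large clique, in which the search then finds two edges that nearly cancel.

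### 4.2 Limitations

Some dependence on $M$ is needed. In $1\to3\leftarrow2$, a very large weight on $2\to3$ makes $X_1$ and $X_3$ nearly uncorrelated, so $1\to2\leftarrow3$ nearly fits.

We have not optimised the exponents. Corollary 3.3 concerns exact optimisers, not their running time, and uses a heavier penalty than BIC. Theorem 3.4 shows sharpness over graphs with a given clique number, and the margin of each individual graph remains to be determined.

## A. Proofs

We use the following published facts.

- Any $r$ real polynomials of degree at most $\Delta$ in $\ell$ variables take at most $(O(r\Delta))^\ell$ sign patterns (Warren, 1968; Pollack and Roy, 1993).
- An $n\times n$ standard Gaussian matrix has expected operator norm at most $2\sqrt n$. If $N\ge n+\log(1/\eta)$, then with probability at least $1-\eta$ we have $\|\hat\Sigma-\Sigma\|=O\big(\|\Sigma\|\sqrt{(n+\log(1/\eta))/N}\big)$ (Davidson and Szarek, 2001).

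**Conventions.** Number the nodes in a topological order of $\mathcal G$, and let $[j]=\{1,\dots,j\}$. Put $L=4nM/\sigma$. We write $x\lesssim y$ if $x\le L^{O(1)}y$ with an absolute exponent. Throughout,
$$\gamma\le L^{-C_0},\qquad \varepsilon=\gamma^{14},$$
where $C_0$ is a sufficiently large absolute constant. No implied exponent depends on $C_0$.

For a DAG $\mathcal H$, let $\Theta_{\mathcal H}$ be the set of matrices $R$ with positive diagonal such that $R_{ti}=0$ unless $i\in\mathrm{Fa}_{\mathcal H}(t)$. It is an open subset of a Euclidean space of dimension $n+|\mathcal H|$. Put $K(R)=R^\top R$ and $\Sigma(R)=K(R)^{-1}$. These are the covariances in the model of $\mathcal H$, with structural equations $RX\sim N(0,I)$. Let $D=n+|\mathcal G|$.

For $X\sim N(0,\Sigma)$ and $t\notin Z$, define:

- $\beta_{t,Z}$, the coefficient vector in the regression of $X_t$ on $X_Z$;
- $\xi_{t,Z}$, the residual of this regression, scaled to unit variance;
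- $a_{t,Z}(j)$, the standard deviation of $E[\xi_{t,Z}\mid X_{[j]}]$, which is nondecreasing in $j$.

Let $S=S_{\mathcal H}(\Sigma)\in\Theta_{\mathcal H}$ be given by $(SX)_t=\xi_{t,\mathrm{Pa}_{\mathcal H}(t)}$. We say that $\mathcal H$ *fits* $\Sigma$ if these $n$ residuals have pairwise correlations at most $\varepsilon$ in absolute value.

We have $d(\Sigma,\mathcal H)=-\frac12\log\det(S\Sigma S^\top)$. By Fischer's inequality, a correlation matrix with an off-diagonal entry $r$ has determinant at most $1-r^2$. Therefore
$$d(\Sigma,\mathcal H)\le\varepsilon^2/2\quad\Longrightarrow\quad\mathcal H\text{ fits }\Sigma.\tag{1}$$

On $O(M)$-bounded matrices, the inverses of principal submatrices are bounded and Lipschitz, with constants $\lesssim1$. The same follows for $S_{\mathcal H}$, regression coefficients, partial correlations and $d(\cdot,\mathcal H)$. If $\mathcal H$ fits such a matrix $\Sigma$, then the identity $\Sigma^{-1}=S^\top(S\Sigma S^\top)^{-1}S$ gives
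$$\|K(S)-\Sigma^{-1}\|\lesssim\varepsilon,\qquad\|S\|,\ \|S^{-1}\|\lesssim1.\tag{2}$$

**Lemma A.1.** For each $U\subseteq V$, at most $n2^{\omega}$ sets occur as families in DAGs Markov equivalent to $\mathcal G_U$.

*Proof.* Such a family consists of a nonempty clique in an undirected component of the CPDAG, together with the parents of that component. The components are chordal. In a perfect elimination order, a clique is specified by its first node and a subset of that node's at most $\omega-1$ later neighbours. ∎

The next lemma replaces a union bound over rivals. Random slices are classical in integral geometry, and related bounds are known for tubes around a single variety (Wongkew, 1993). Write $E^{+}$ for the closed $\gamma$-neighbourhood of a set $E$.

**Lemma A.2 (Slicing).** Let $E\subset\mathbb R^D$ be bounded and partitioned into finitely many Borel cells, and let $1\le\ell\le D$. Suppose that:

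1. each $\ell$-dimensional affine subspace meets at most $J$ cells;
2. for each $x\in E$ and $\rho\in[\gamma^2,\gamma]$, the cell of $x$ fills at most a fraction $q$ of the ball $B(x,\rho)$.

Then $\mathrm{vol}(E)\le J(2\sqrt\ell)^\ell(\gamma^\ell+q)\,\mathrm{vol}(E^+)$.

*Proof.* Take a uniformly random orthonormal frame, and let $\mathcal V$ be the span of its first $\ell$ vectors. Use the frame to tile each translate of $\mathcal V$ by $\ell$-dimensional cubes of diameter $\gamma$. For $x\in E$, let $g(x)$ be the fraction of the tile of $x$ that lies in the cell of $x$. Then $g>0$ almost everywhere on $E$.

The integral of $1/g$ over the part of $E$ in a tile is at most $J$ times the volume of the tile. Tiles meeting $E$ lie in $E^+$. So, for every frame,
$$\int_E 1/g\le J\,\mathrm{vol}(E^+).$$

Let $y$ be uniform in the ball of radius $\gamma$ in $\mathcal V$. The translate of this ball by $x$ contains the tile of $x$, and has at most $(2\sqrt\ell)^\ell$ times its volume. Averaging over the frame gives
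$$\mathbb E\,g(x)\le(2\sqrt\ell)^\ell\Pr[x+y\text{ lies in the cell of }x].$$
In $\mathbb R^D$, the vector $y$ has density proportional to $|y|^{\ell-D}$ on $|y|\le\gamma$. This is radially nonincreasing, so $y$ is uniform on a centred ball of random radius $\rho\le\gamma$. Moreover $\Pr[\rho<\gamma^2]\le\Pr[|y|<\gamma^2]=\gamma^\ell$. The displayed probability is thus at most $\gamma^\ell+q$.

By Cauchy–Schwarz, $\mathrm{vol}(E)^2\le\int_Eg\cdot\int_E1/g$. Taking expectations proves the claim. ∎

Now let $\prec$ be any ordering of the nodes, and let $R\in\Theta_{\mathcal H}$ have columns $u_1,\dots,u_n$. Let $\Pi_j$ be the projection onto the orthogonal complement of $\{u_l:l\succ j\}$, and let $e_t$ be the $t$-th basis vector. For $i\prec j$, put
$$f_{ij}(R)=\langle u_i,\Pi_ju_j\rangle,\qquad\alpha_{tj}(R)=\|\Pi_je_t\|^2.$$

By the Schur complement formula, $f_{ij}(R)$ is the $(i,j)$ entry of the inverse covariance of $(X_l)_{l\preceq j}$ under $\Sigma(R)$. So it depends only on $K(R)$. It vanishes if $\Sigma(R)$ is in the model of a DAG that has topological order $\prec$ and no edge between $i$ and $j$.

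The rows $l\preceq j$ of $R^{-1}$ span the range of $\Pi_j$. Hence, under $\Sigma(R)$,
$$\alpha_{tj}(R)=\mathrm{Var}\,E\big[(RX)_t\mid X_l,\ l\preceq j\big].\tag{3}$$

**Lemma A.3 (Disjoint pairs).** Let $i_e\prec j_e$, for $1\le e\le\ell$, be disjoint pairs of nodes with $i_e,j_e\in\mathrm{Fa}_{\mathcal H}(t_e)$. Let $R$ be uniform on an axis-parallel cube of side $\rho_0$ in $\Theta_{\mathcal H}$. Then
$$\Pr\big[\,|f_{i_ej_e}(R)|\le\kappa\text{ and }\alpha_{t_ej_e}(R)\ge\alpha_0\text{ for all }e\,\big]\le\Big(\frac{4}{\rho_0}\sqrt{\kappa/\alpha_0}\Big)^{\ell}.$$

*Proof.* Index the pairs so that $j_1\succ j_2\succ\cdots$. The $e$-th event depends only on columns $i_e$ and $j_e$ and the columns after $j_e$. In particular, the earlier events do not involve columns $i_e$ and $j_e$.

Condition on all entries except $x=R_{t_ei_e}$ and $y=R_{t_ej_e}$. Then $\alpha=\alpha_{t_ej_e}$ is fixed, and
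$$f_{i_ej_e}=(\alpha y+c_1)x+c_2y+c_3$$
for constants $c_1,c_2,c_3$. Suppose $\alpha\ge\alpha_0$, and let $\tau=\sqrt{\kappa\alpha_0}$. The probability that $|\alpha y+c_1|\le\tau$ is at most $2\tau/(\alpha_0\rho_0)$. For every other $y$, the probability that $|f_{i_ej_e}|\le\kappa$ is at most $2\kappa/(\tau\rho_0)$. Add these bounds and use induction on $e$. ∎

Some coincidences are visible only in the parameters of the rival. The next lemma lets us use them. It is where the number of edges matters.

**Lemma A.4 (Transfer).** Let $|\mathcal H|=|\mathcal G|$ and $R_0\in\Theta_{\mathcal G}$. Suppose that $\Sigma(R_0)$ is $4M$-bounded and that $\mathcal H$ fits it. There are a continuous map $\Phi:B(R_0,2\gamma)\to\Theta_{\mathcal H}$ and a side length $\rho_0=\gamma^2/L^{O(1)}$ with the following properties.

1. If $\mathcal H$ fits $\Sigma(R)$, then $\|\Phi(R)-S_{\mathcal H}(\Sigma(R))\|\lesssim\varepsilon$.
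2. Suppose a Borel set $\mathcal S$ fills at most a fraction $q$ of each axis-parallel cube of side $\rho_0$ in $\Theta_{\mathcal H}$. Then $\Phi^{-1}(\mathcal S)$ fills at most a fraction $6q$ of $B(R_0,\rho)$, for each $\rho\in[\gamma^2,\gamma]$.

Property 2 also holds with $\mathcal G$ in place of $\mathcal H$ and the identity in place of $\Phi$.

*Proof.* Put $S_0=S_{\mathcal H}(\Sigma(R_0))$. The derivative of $K$ at $R$ sends $\dot R$ to $R^\top(A+A^\top)R$, where $A=\dot RR^{-1}$. The matrix $A$ is triangular in a topological order, so $\|A+A^\top\|_F\ge\|A\|_F$. Together with (2), this shows that the derivatives at $R_0$ and at $S_0$ have all singular values between $L^{-O(1)}$ and $L^{O(1)}$.

Their images both have dimension $D$. By the singular value decomposition, they have orthonormal bases $(g_i)$ and $(h_i)$ with $\langle g_i,h_i\rangle\ge0$ and $\langle g_i,h_j\rangle=0$ for $i\ne j$. Define $\Lambda(Y)=(\langle g_i+h_i,Y\rangle)_{i\le D}$. This map has norm at most $2$, and its singular values on either image lie in $[1,2]$.

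Let $F_{\mathcal G}$ and $F_{\mathcal H}$ be the restrictions of $\Lambda\circ K$ to the two parameter spaces. Their derivatives are $4$-Lipschitz. At $R_0$ and $S_0$, these derivatives have singular values in $[1/P,P]$ for some $P\lesssim1$. The inverse function theorem then gives the following on the balls of radius $1/(100DP)$ about these points.

- Each map is $2P$-bi-Lipschitz.
- The image of a ball $B(x,r)$ contains the ball of radius $r/(2P)$ about the image of $x$.
- The Jacobian determinant varies by a factor of at most $1.1$.

By (2), $\|F_{\mathcal G}(R_0)-F_{\mathcal H}(S_0)\|\lesssim\varepsilon$. So $\Phi=F_{\mathcal H}^{-1}\circ F_{\mathcal G}$ is defined on $B(R_0,2\gamma)$. If $\mathcal H$ fits $\Sigma(R)$, then $S=S_{\mathcal H}(\Sigma(R))$ satisfies $\|S-S_0\|\lesssim\gamma$ and $\|F_{\mathcal H}(S)-F_{\mathcal G}(R)\|\lesssim\varepsilon$. This gives property 1.

For property 2, tile the space containing $\Theta_{\mathcal H}$ by cubes of side $\rho_0=\gamma^2/(8P^2D^2)$. Every cube that meets $\Phi(B(R_0,\rho))$ lies in $\Phi(B(R_0,(1+1/D)\rho))$. The Jacobian of $\Phi$ varies by a factor of at most $2$. The required fraction is therefore at most $2(1+1/D)^Dq\le6q$. The same argument applies to the identity. ∎

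**Critical pairs.** Let $\mathcal H$ have topological order $\prec$, and write $a_t=a_{t,\mathrm{Pa}_{\mathcal H}(t)}$. A pair of nodes is *critical* if it has one of two types.

- *Type $\mathcal H$:* $i<j$ are nonadjacent in $\mathcal G$, and $i,j\in\mathrm{Fa}_{\mathcal H}(t)$ for some $t$ with $a_t(j)>\gamma^4$.
- *Type $\mathcal G$:* $i\prec j$ are nonadjacent in $\mathcal H$, and $i,j\in\mathrm{Fa}_{\mathcal G}(t)$ for some $t\preceq j$.

**Labels and lists.** A *label* is a pair $(T,Y)$, where $T$ is a nonempty sequence of distinct nodes and $Y$ is a set of directed edges. Its *size* is $\ell=\max(\lceil|T|/4\rceil,|Y|)$. There are $L^{O(\ell)}$ labels of size $\ell$.

Given a label, let $\mathcal W$ consist of all sets $[j]\cup A\cup T'$ in which:

- $0\le j<n$;
- $A$ is empty or is a family in a DAG Markov equivalent to $\mathcal G_{V\setminus T}$;
- $T'$ is an initial segment of $T$, possibly empty.

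The *list* $\mathcal L(\Sigma)$ consists of the pairs
$$\Big(t,\ \{i\in W:|\beta_{t,W}(i)|>\gamma^3\}\cup\{i:(i\to t)\in Y\}\Big),\qquad W\in\mathcal W,\ t\notin W.$$
By Lemma A.1, both $\mathcal W$ and $\mathcal L(\Sigma)$ have $\lesssim2^\omega$ members.

**Proposition A.5 (Short lists).** Suppose that $\mathcal H$ fits a $4M$-bounded $\Sigma$ and is not Markov equivalent to $\mathcal G$. Then there is a label $(T,Y)$ such that:

1. $T$ is a disjoint union of critical pairs;
2. each $i\to t$ in $Y$ is an edge of $\mathcal H$ with $|\beta_{t,\mathrm{Pa}_{\mathcal H}(t)}(i)|\le2\gamma^3$;
3. $(t,\mathrm{Pa}_{\mathcal H}(t))\in\mathcal L(\Sigma)$ for every $t$.

*Proof.* Let $T$ be the nodes of a maximal collection of disjoint critical pairs, listed in the order $\prec$. Then $U=V\setminus T$ contains no critical pair.

Write $\xi_t=\xi_{t,\mathrm{Pa}_{\mathcal H}(t)}$, and let $j_t$ be the largest $j\ge0$ with $a_t(j)\le\gamma^4$. Since $a_t(t)\ge\mathrm{Corr}(\xi_t,X_t)\ge1/(4M)$, we have $j_t<t$.

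We first show that $\mathcal G_U$ and $\mathcal H_U$ are Markov equivalent. An edge of $\mathcal H$ whose endpoints are nonadjacent in $\mathcal G$ is a critical pair of type $\mathcal H$, with $t$ its head. The symmetric statement holds for edges of $\mathcal G$. So the two skeletons agree on $U$.

Suppose that $i\to t\leftarrow j$, with $i<j$, is a v-structure of $\mathcal H_U$ but not of $\mathcal G_U$. Then $t$ is a parent of $i$ or of $j$ in $\mathcal G$. Hence $j>t>j_t$, and the pair has type $\mathcal H$. Symmetrically, a v-structure of $\mathcal G_U$ alone gives a pair of type $\mathcal G$. This proves the equivalence. In particular, $T$ is nonempty.

Fix $t$. The nodes of $\mathrm{Pa}_{\mathcal H}(t)\cap U$ that exceed $j_t$ are pairwise adjacent in $\mathcal G$, since two nonadjacent ones would form a critical pair. So they form a clique of $\mathcal H_U$. If this clique is nonempty, let $A$ be the family in $\mathcal H_U$ of its $\prec$-last node. Otherwise let $A=\emptyset$. Then $A$ contains the clique, and every node of $A$ precedes $t$ in $\prec$. Put
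$$W=[j_t]\cup A\cup\{x\in T:x\prec t\}.$$
We have $W\in\mathcal W$, $t\notin W$ and $\mathrm{Pa}_{\mathcal H}(t)\subseteq W$.

Every $w\in W$ satisfies $|\mathrm{Cov}(\xi_t,X_w)|\lesssim\gamma^4$. For $w\le j_t$, this follows from the definition of $j_t$. For $w\prec t$, the identity $X=S^{-1}\xi$ writes $X_w$ as a combination of residuals other than $\xi_t$. Its coefficients are $\lesssim1$ by (2), so the covariance is $\lesssim\varepsilon$.

Extend $\beta_{t,\mathrm{Pa}_{\mathcal H}(t)}$ to $W$ by zeros. It differs from $\beta_{t,W}$ by the residual standard deviation times $\Sigma_{WW}^{-1}\mathrm{Cov}(X_W,\xi_t)$. Each entry of this difference is $\lesssim\gamma^4$, hence at most $\gamma^3$. So every $i$ with $|\beta_{t,W}(i)|>\gamma^3$ is a parent of $t$ in $\mathcal H$, and each remaining parent has coefficient at most $2\gamma^3$ in absolute value. Let $Y$ collect the edges from these remaining parents, over all $t$. ∎

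**Proof of Theorem 3.2.** Put $\gamma=(2\delta)^{1/28}$. We may assume $8^\omega\gamma\le L^{-C_0}$, because otherwise the bound is trivial for large $C$.

*Step 1: equal numbers of edges.* By adding an isolated node of unit variance if necessary, assume that $\mathcal G$ is not complete. A rival with fewer edges can then be extended to $|\mathcal G|$ edges, along one of its topological orders, with at least two different skeletons. One extension is still a rival, and its divergence is no larger. By (1), it suffices to bound the probability that $\Sigma$ is $M$-bounded and is fitted by a rival with exactly $|\mathcal G|$ edges.

*Step 2: passing to $\Theta_{\mathcal G}$.* The true matrix has entries $R_{tt}=\nu_t^{-1/2}$ and $R_{ti}=-b_{ti}\nu_t^{-1/2}$. If the event is nonempty, then every $\nu_t$ lies in $[1/M,M]$. So the off-diagonal entries are uniform on a box $\mathcal Q$ with sides at least $\sigma/\sqrt M$.

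Let $E_0\subseteq\mathcal Q$ be the event, put $h=L^{-3}$, and set
$$E=\{R\Delta:\ R\in E_0,\ \Delta\text{ diagonal with entries in }[1,1+h]\}.$$
Fitting is invariant under rescaling the variables. Hence each point of $E$ has a $4M$-bounded covariance that is fitted by a rival with $|\mathcal G|$ edges.

A change of variables gives $\mathrm{vol}(E)\ge\mathrm{vol}(E_0)\prod_thR_{tt}$. The set $E^+$ lies in a box whose off-diagonal sides exceed those of $\mathcal Q$ by $2(h\sqrt M+\gamma)$, and whose diagonal sides are $hR_{tt}+2\gamma$. That box has volume at most $3\,\mathrm{vol}(\mathcal Q)\prod_thR_{tt}$. Thus
$$\Pr[E_0]\le3\,\mathrm{vol}(E)/\mathrm{vol}(E^+).\tag{4}$$

*Step 3: cells.* Fix a label of size $\ell$. Let $E'$ be the set of points of $E$ at which this label satisfies the conclusions of Proposition A.5 for some fitting rival with $|\mathcal G|$ edges. These sets are semialgebraic and cover $E$. If $E'$ is nonempty, then $\ell\le D$.

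Partition $E'$ by two rounds of tests. The first round records which inequalities $|\beta_{t,W}(i)|>\gamma^3$ hold, for $W\in\mathcal W$. This fixes the list $\mathcal L$. The second round records which of the inequalities
$$|\mathrm{Corr}(\xi_{t,Z},\xi_{t',Z'})|\le\varepsilon,\qquad a_{t,Z}(j)>\gamma^4,\qquad|\beta_{t,Z}(i)|\le2\gamma^3$$
hold, for $(t,Z),(t',Z')\in\mathcal L$ and all $i,j$.

After squaring and clearing positive denominators, each test is a polynomial inequality in $R$ of degree $n^{O(1)}$. There are $\lesssim2^\omega$ tests in the first round. For each of its outcomes, there are $\lesssim4^\omega$ tests in the second. Applying the sign-pattern bound twice shows that an $\ell$-dimensional affine subspace meets at most $(L^{O(1)}8^\omega)^\ell$ cells.

*Step 4: every cell is thin.* Choose one point of a cell, together with its rival $\mathcal H$ and its critical pairs. The list contains all parent sets of $\mathcal H$. The tests therefore ensure that, throughout the cell, $\mathcal H$ fits, the edges of $Y$ have coefficients at most $2\gamma^3$ in absolute value, and the pairs remain critical with the same nodes $t$.

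Let $R_0$ be any point of the cell, and let $\rho\in[\gamma^2,\gamma]$. We claim that the cell fills at most a fraction $(L^{O(1)}\gamma)^\ell$ of $B(R_0,\rho)$. Take $\Phi$ and $\rho_0$ from Lemma A.4, and let $R$ range over the part of the cell in this ball. By the definition of $\ell$, one of three cases holds.

*(a) The set $Y$ has $\ell$ edges.* By Lemma A.4(1), the corresponding $\ell$ coordinates of $\Phi(R)$ are $\lesssim\gamma^3$ in absolute value. In a cube of side $\rho_0$, this happens on a fraction at most $(L^{O(1)}\gamma)^\ell$.

*(b) At least $\ell$ of the pairs have type $\mathcal H$.* Define $f$ and $\alpha$ using the natural order. Each pair has $f_{ij}(R)=0$, because it is nonadjacent in $\mathcal G$. By (2) and Lemma A.4(1), we have $\|K(\Phi(R))-K(R)\|\lesssim\varepsilon$. Hence $|f_{ij}(\Phi(R))|\lesssim\varepsilon$.

Next, $a_t(j)^2$ is the variance of $E[(SX)_t\mid X_{[j]}]$, which is a Lipschitz function of $(S,\Sigma)$ with constant $\lesssim1$. By (3), it differs from $\alpha_{tj}(\Phi(R))$ by $\lesssim\varepsilon$. So $\alpha_{tj}(\Phi(R))\ge\gamma^8/2$. By Lemma A.3, these conditions hold on a fraction of each cube that is at most
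$$\big(L^{O(1)}\gamma^{(14-8)/2-2}\big)^\ell=(L^{O(1)}\gamma)^\ell.$$

*(c) At least $\ell$ of the pairs have type $\mathcal G$.* Define $f$ and $\alpha$ using $\prec$. For each pair, $f_{ij}$ vanishes on $\Theta_{\mathcal H}$, so (2) gives $|f_{ij}(R)|\lesssim\varepsilon$. Since $t\preceq j$, equation (3) gives
$$\alpha_{tj}(R)\ge\mathrm{Corr}((RX)_t,X_t)^2\ge(4M)^{-2}\ge\gamma^8.$$
Lemma A.3, applied in $\Theta_{\mathcal G}$, gives the same bound as in (b).

Lemma A.4(2) now proves the claim, using $\Phi$ in (a) and (b) and the identity in (c).

*Step 5: summation.* Lemma A.2 gives $\mathrm{vol}(E')\le(L^{O(1)}8^\omega\gamma)^\ell\,\mathrm{vol}(E^+)$. Summing over the $L^{O(\ell)}$ labels of each size,
$$\frac{\mathrm{vol}(E)}{\mathrm{vol}(E^+)}\le\sum_{\ell\ge1}\big(L^{O(1)}8^\omega\gamma\big)^\ell\lesssim8^\omega\gamma.$$
Together with (4), this proves the theorem. ∎

**Proof of Corollary 3.3.** Suppose $\Sigma$ is $M$-bounded, and take $C'$ large. By the bound on $\|\hat\Sigma-\Sigma\|$, with probability at least $1-\eta$ every sample partial correlation and every $d(\hat\Sigma,\mathcal H)$ differs from its population value by less than $\lambda$.

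For penalised likelihood, $\mathcal G$ then scores less than $\lambda(|\mathcal G|+1)$. So each minimiser $\mathcal H$ has $|\mathcal H|\le|\mathcal G|$ and $d(\Sigma,\mathcal H)\lesssim\lambda$.

For SP, the true order gives a subgraph of $\mathcal G$, so each output $\mathcal H$ has $|\mathcal H|\le|\mathcal G|$. Each predecessor omitted by $\mathcal H$ has population partial correlation at most $2\lambda$ in absolute value, and hence regression coefficient $\lesssim\lambda$. Again $d(\Sigma,\mathcal H)\lesssim\lambda$.

In both cases, an output outside the true class forces $\mu(\Sigma,\mathcal G)\lesssim N^{-1/4}$. By Theorem 3.2, this occurs together with $M$-boundedness with probability $\lesssim8^\omega N^{-1/112}$, which is at most $\eta$. ∎

For the lower bound we use a second-moment argument of the kind applied to random subset sums by Karmarkar et al. (1986).

**Lemma A.6.** Let $v_S$, for $S\subseteq[p]$, be random vectors that all equal $1$ in one fixed coordinate. Let $\mathcal E$ be an event of probability at least $1/2$ on which every $\|v_S\|\le2$. Suppose that
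$$E\big[1_{\mathcal E}/\|v_S-v_{S'}\|\big]\le A\qquad\text{whenever }|S\triangle S'|\ge p/4.$$
If $y\sim N(0,s^2I)$ is independent of these vectors and of $\mathcal E$, then
$$\Pr\Big[\min_S|\langle y,v_S\rangle|\le se^{-p/8}\Big]\ge\frac1{36(1+A)}.$$

*Proof.* Put $\theta=e^{-p/8}$, and call $S$ *good* if $|\langle y,v_S\rangle|\le s\theta$. Condition on the vectors and on $\mathcal E$. Each $S$ is good with probability between $\theta/3$ and $\theta$.

The parallelogram spanned by $v_S$ and $v_{S'}$ has area at least $\|v_S-v_{S'}\|$, as the minors involving the fixed coordinate show. So both sets are good with probability at most $\theta^2/\|v_S-v_{S'}\|$. By Hoeffding's inequality, at most a fraction $\theta$ of the pairs have $|S\triangle S'|<p/4$.

Let $\psi$ be $1_{\mathcal E}$ times the fraction of good sets. Then $E\psi\ge\theta/6$ and $E\psi^2\le\theta^2(1+A)$. The claim follows from $\Pr[\psi>0]\ge(E\psi)^2/E\psi^2$. ∎

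**Proof of Theorem 3.4.** *The equivalence class.* Reverse any subset of the covered edges $2i\to2i+1$. The smallest parent of each $t\ge2$ is still $\lfloor t/2\rfloor$. A covered edge between $u,v\ge2$ must therefore have $\lfloor u/2\rfloor=\lfloor v/2\rfloor$, and no edge at node $1$ is covered. So these DAGs form the whole class.

*One extra edge.* Let $\mathcal F$ be $\mathcal G_m$ with $a\to b$ added. All its parent sets are cliques, so it has no v-structures. The set $Q=\{\lfloor m/2\rfloor,\dots,m\}$ is a clique.

Orient the skeleton of $\mathcal F$ by listing $Q$ in any order, followed by $\lfloor m/2\rfloor-1,\dots,1,a,b$. A numbered node $t\notin Q$ then has parents $\{t+1,\dots,2t+1\}$, which form a clique. The other parent sets are cliques as well. The resulting DAG is therefore Markov equivalent to $\mathcal F$, and it contains $2\to1$.

*Conditioning.* Put $s=1/(10\sqrt m)$, and let $B$ be the weight matrix. By Jensen's inequality, its expected norm is at most that of a full Gaussian matrix, so $E\|B\|\le2s\sqrt{m+2}\le0.3$. Gaussian concentration gives $\|B\|\le1/2$ with probability at least $1-e^{-2m}$. The eigenvalues of $\Sigma$ then lie in $[4/9,4]$.

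*Finding cancellations.* Fix a large integer $k$. Write the last $2k$ nodes as $i_1<j_1<\dots<i_k<j_k$. Among the other nodes of $Q$, choose disjoint blocks $Q_1,\dots,Q_k$ of size $p=\lfloor m/(3k)\rfloor$. Let
$$Z_r=\bigcup_{l<r}\big(Q_l\cup\{i_l,j_l\}\big).$$
Trial $r$ *succeeds* if, for some $S\subseteq Q_r$, the coefficient of $X_{i_r}$ in the regression of $X_{j_r}$ on $Z_r\cup S\cup\{i_r\}$ has absolute value at most $se^{-p/8}$.

Condition on the weights into all nodes before $i=i_r$, and suppose that they form a matrix of norm at most $1/2$. Let $x$ and $y$ be the vectors of weights into $i$ and into $j=j_r$. The coefficient in question is $\langle y,v_S\rangle$, where
$$v_S(t)=\frac{\mathrm{Cov}(X_t,X_i\mid X_{Z_r\cup S})}{\mathrm{Var}(X_i\mid X_{Z_r\cup S})},\qquad t\in\mathrm{Pa}(j).$$
In particular, $v_S(i)=1$.

Let $\Gamma$ be the conditional covariance, given $X_{Z_r\cup S}$, of the nodes before $i$, and extend $x$ by zeros. The denominator above is $1+u$, where $u=x^\top\Gamma x$. Since $\|\Gamma x\|^2\le4u$, we get
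$$\|v_S\|^2\le1+4u/(1+u)^2\le2.$$
The event $\mathcal E=\{\|x\|\le1\}$ has probability at least $0.99$, and on it $1+u\le5$.

Suppose $|S\triangle S'|\ge p/4$. By symmetry, assume $|S'\setminus S|\ge p/8$. On $S'\setminus S$, the vector $v_{S'}$ vanishes and $v_S=\Gamma x/(1+u)$. These nodes are parents of $i$, and the corresponding principal submatrix of $\Gamma$ has eigenvalues at least $4/9$. So the restriction of $\Gamma x$ to them is a centred Gaussian vector with covariance at least $(4s/9)^2I$.

A standard Gaussian vector $z$ in dimension $l>2$ satisfies $E[1/\|z\|]\le(l-2)^{-1/2}$. Lemma A.6 therefore applies with $A=O(1/(s\sqrt p))=O(\sqrt k)$. Trial $r$ succeeds with conditional probability at least $c_0/\sqrt k$, for an absolute constant $c_0>0$.

Count a trial as a success also when its norm condition fails, which does not happen if $\|B\|\le1/2$. Earlier trials are determined by the weights on which we conditioned. The number of successes thus dominates a $\mathrm{Binomial}(k,c_0/\sqrt k)$ variable. For large $k=k(\eta)$ and large $m$, with probability at least $1-\eta$ we have $\|B\|\le1/2$ and at least two successes.

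*Part 1.* Let $S_r$ witness trial $r$, with $S_r=\emptyset$ if it failed. Order $Q$ by concatenating the sequences
$$S_r,\ i_r,\ j_r,\ Q_r\setminus S_r\qquad(r=1,\dots,k),$$
and then appending the remaining nodes. In the corresponding reorientation of $\mathcal F$, the parents of $j_r$ are $Z_r\cup S_r\cup\{i_r\}$. Delete $i_r\to j_r$ for two successful trials, and call the result $\mathcal H$. Then $|\mathcal H|=|\mathcal G_m|-1$.

For any covariance matrix $\Sigma'$,
$$d(\Sigma',\mathcal H)-d(\Sigma',\mathcal F)=-\tfrac12\log(1-\rho_1^2)-\tfrac12\log(1-\rho_2^2),\tag{5}$$
where $\rho_1$ and $\rho_2$ are the partial correlations of the two deleted pairs given their sets $Z_r\cup S_r$. For $\Sigma'=\Sigma$, we have $d(\Sigma,\mathcal F)=0$ and $|\rho_1|,|\rho_2|\le3se^{-p/8}$. This proves part 1.

*Part 2.* Condition on such weights. Decrease $c$ so that $|\rho_1|,|\rho_2|\le N^{-1/2}$ whenever $N\le e^{cm}$.

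A Gaussian sample partial correlation given $z$ variables is distributed as an ordinary sample correlation, with the same population value, from $N-z$ observations (Anderson, 2003, Section 4.3). Here $N-z\ge N/2$. By (5), there is a constant $A_1=A_1(\eta)$ such that, with probability at least $1-\eta/3$,
$$d(\hat\Sigma,\mathcal H)-d(\hat\Sigma,\mathcal G_m)\le d(\hat\Sigma,\mathcal H)-d(\hat\Sigma,\mathcal F)\le A_1/N.$$
So $\mathcal H$ scores strictly better than $\mathcal G_m$ for every $\lambda>A_1/N$.

For $2\le t\le m$, adding $a\to t$ to $\mathcal G_m$ lowers $d(\hat\Sigma,\cdot)$ by at least $r_t^2/2$, where $r_t$ is the sample partial correlation of $a$ and $t$ given $\mathrm{Pa}(t)$. Given the data at all earlier nodes,
$$r_t^2\sim\mathrm{Beta}\Big(\tfrac12,\tfrac{N-|\mathrm{Pa}(t)|-1}{2}\Big).$$
The variables $r_t^2$ are therefore independent. For large $m$, each exceeds $2A_1/N$ with probability bounded below in terms of $A_1$ alone. With probability tending to one, some enlarged graph thus scores strictly better than $\mathcal G_m$ for every $\lambda\le A_1/N$. The two ranges cover all penalties.

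Finally, $\Sigma$ is $4$-bounded. So, with probability tending to one, all sample partial correlations are within $O(\sqrt{m/N})$ of their population values. In the order defining $\mathcal H$, each missing edge has population partial correlation at most $N^{-1/2}$ in absolute value. For $\lambda\ge C''\sqrt{m/N}$, this order yields a subgraph of $\mathcal H$. That subgraph is sparser than $\mathcal G_m$, so the true CPDAG is not in $\mathbb G^{\rm SP}_\lambda$. ∎
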